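# Which Risk Criteria Admit Markov Equilibria in Discrete-time Mean-field Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time mean-field games in which each agent evaluates the law of its total discounted cost by a continuous, monotone certainty equivalent. For exponential utility, Saldi, Başar and Raginsky obtained Markov mean-field equilibria and symmetric approximate Markov-Nash equilibria. We determine all such criteria for which each kind of equilibrium exists in every weakly continuous model of their type, with bounded costs of either sign. Markov mean-field equilibria always exist if and only if every sublevel set of the criterion is that of an exponential or linear utility. Symmetric approximate equilibria always exist for large populations if and only if every sublevel set is of this kind or is that of an optimistic criterion with a convex relative entropy penalty. The second class is strictly larger. Outside it, there is a finite game with two actions in which the Nash gap of every symmetric Markov profile stays bounded away from zero as the population grows.

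## 1 Introduction

This paper concerns the choice of optimality criterion in discrete-time mean-field games. In these games, many identical agents interact through the empirical distribution of their states. One seeks a single policy, depending only on time and on the agent's current state, that all agents are willing to follow. Saldi, Başar and Raginsky [1] showed that such a policy exists in the infinite-population limit when the total discounted cost is evaluated by an exponential utility. Under further continuity assumptions, they showed that it is an approximate Markov-Nash equilibrium for large finite populations. They conclude by asking for similar results under more general risk criteria.

We determine how far these existence results extend among continuous, monotone certainty equivalents of the total cost. The two results have different limits. Exact equilibria exist in all models only for criteria that are exponential at every level (Theorem 1). Symmetric approximate equilibria also survive for the optimistic criteria
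$$
R_\varphi(P)=\inf_Q\Big\{\int x\,Q(dx)+\varphi\big(H(Q|P)\big)\Big\},
$$
where $H$ is relative entropy and $\varphi$ is a convex penalty. Level by level, there are no other possibilities (Theorem 2). In particular, among expected utilities, and among risk-averse cash-additive criteria, neither result extends beyond exponential utility and the expectation (Corollary 1). As in [1], the finite-population statements concern profiles in which all agents use the same policy.

Mean-field games originate in [3, 4], and their discrete-time form goes back to [5]. The risk-neutral discounted problem on Polish spaces is treated in [2]. Bonnans, Lavigne and Pfeiffer [6] and Cheng and Jaimungal [7] obtain equilibria for nested risk criteria. These have a backward recursion by construction and are in general not functions of the law of the total cost.

For a single agent, the special role of exponential utility is well known [8, 9]. Kupper and Schachermayer [10] characterize it by time consistency. Marthe, Garivier and Vernade [11] characterize it by the validity of a distributional Bellman recursion. Other utilities are handled by adding the accumulated cost to the state [12]. In static games, Crawford [13] observed that equilibria can fail to exist when players are unwilling to randomize; see also [14]. Wichardt [15] showed that imperfect recall can also destroy equilibria.

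These results do not decide our question. We assume neither a recursion nor time consistency, and our counterexamples use only Markov deviations. Optimality of Markov policies is not sufficient: entropic value-at-risk has this property [16], yet both existence results fail for it. Willingness to randomize is not sufficient either, since all expected utilities have it. Our starting point is one inequality that combines the obstructions of [13] and [15]. We analyze it through a nonsmooth version of Machina's local utilities [17]. The existence proofs adapt the dynamic programming and fixed point arguments of [1, 2, 5].

Section 2 describes the finite-agent game. Section 3 describes its limit and states Theorem 1, which is proved in Section 4. Section 5 treats approximate equilibria, and Section 6 concludes.

**Notation.** We write $\mathcal P(\mathsf E)$ for the Borel probability measures on $\mathsf E$ with the weak topology, and $P(u)=\int u\,dP$. The compactly supported laws on $\mathbb R$ form the set $\mathcal P_c$. The translate of a measure $P$ by $h$ is $S_hP$. Put
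$$
u_\lambda(x)=\frac{e^{\lambda x}-1}{\lambda},\qquad K_\lambda(P)=\frac1\lambda\log\int e^{\lambda x}P(dx),
$$
with $u_0(x)=x$ and $K_0$ the mean. Then $K_\lambda(P)$ and $P(u_\lambda)$ order laws in the same way. We also apply $K_\lambda$ to random variables. It is jointly continuous on $\mathbb R\times\mathcal P([-M,M])$. It increases in $\lambda$ from $\min\operatorname{supp}P$ to $\max\operatorname{supp}P$, strictly unless $P$ is a Dirac measure.

## 2 Finite Player Game Model

Fix a discount factor $\beta\in(0,1)$. A *game* consists of Polish state and action spaces $\mathsf X,\mathsf A$, a transition kernel $p(\cdot|x,a,m)$, a real cost $c(x,a,m)$, and an initial law $\mu_0$. Here $m\in\mathcal P(\mathsf X)$.

With $N$ agents, the initial states are independent with law $\mu_0$. Let $e_t$ be the empirical distribution of the states $x_1(t),\dots,x_N(t)$. Given the history and the current actions, the agents move independently, Agent $i$ according to $p(\cdot|x_i(t),a_i(t),e_t)$.

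A general policy may use the entire past and all current states. A *Markov policy* is a sequence of kernels $\pi_t(da|x)$ that use only the agent's own current state. It is *weakly continuous* if every $\pi_t:\mathsf X\to\mathcal P(\mathsf A)$ is continuous. Agents randomize independently.

**Definition 1.** A *criterion* is a map $\rho:\mathcal P_c\to\mathbb R$ such that

1. $\rho$ is nondecreasing for first-order stochastic dominance, and $\rho(S_hP)>\rho(P)$ for $h>0$;
2. $\rho$ is weakly continuous on each $\mathcal P([-M,M])$;
3. $\rho(\delta_x)=x$.

It is *cash-additive* if $\rho(S_hP)=\rho(P)+h$, and *risk-averse* if $\rho\ge K_0$.

The third condition is a normalization. Examples include $K_\lambda$, conditional and entropic value-at-risk at confidence levels in $(0,1)$, and $U^{-1}(P(U))$ for continuous strictly increasing $U:\mathbb R\to\mathbb R$. The criterion of [1] is $K_\lambda$ with $\lambda>0$.

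Agent $i$ minimizes $\rho$ of the law of $\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t)$.

**Definition 2.** A profile of Markov policies is an *$\varepsilon$-Nash equilibrium* if no agent can lower its criterion by more than $\varepsilon$ by changing its policy. It is an *$\varepsilon$-Markov-Nash equilibrium* if this holds for changes to Markov policies. It is *symmetric* if all agents use the same policy.

## 3 Mean-field Games and Mean-field Equilibria

In the infinite-population limit, $(e_t)$ is replaced by a deterministic flow $\boldsymbol\mu=(\mu_t)$, and a general policy uses the agent's own history. Let $L(\pi,\boldsymbol\mu)$ be the law of the total discounted cost under $\pi$. A Markov policy generates the flow $\Lambda(\pi)$ through
$$
\mu_{t+1}=\Phi_t^\pi(\mu_t),\qquad \Phi^\pi_t(m)=\iint p(\cdot|x,a,m)\,\pi_t(da|x)\,m(dx).
$$

**Definition 3.** A *Markov mean-field equilibrium* is a Markov policy $\pi$ such that, with $\boldsymbol\mu=\Lambda(\pi)$, we have $\rho(L(\pi,\boldsymbol\mu))\le\rho(L(\pi',\boldsymbol\mu))$ for every Markov policy $\pi'$.

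We use Assumption 1 of [1], except that costs may have either sign. For cash-additive criteria this makes no difference, since a constant can be added to $c$.

**Assumption 1.**

- (a) The cost $c$ is bounded and continuous, $p$ is weakly continuous, and $\mathsf A$ is compact.
- (b) There are $\alpha\ge0$ and a continuous $w:\mathsf X\to[1,\infty)$ with compact sublevel sets such that $\mu_0(w)<\infty$ and $\int w(y)\,p(dy|x,a,m)\le\alpha w(x)$ for all $x,a,m$.

For compact $\mathsf X$, part (b) holds with $w\equiv1$. A *finite game* is a game satisfying Assumption 1 with $\mathsf X$ and $\mathsf A$ finite.

We call $\rho$ *exponential at level $v$* if $\{\rho\le v\}=\{K_\lambda\le v\}$ for some $\lambda\in\mathbb R$. The exponent may vary with $v$. For example, if $\lambda(\cdot)$ is continuous and nonincreasing, one can define $\rho(P)$ as the unique solution $v$ of $K_{\lambda(v)}(P)=v$. This is an implicit utility of the kind studied in [18].

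**Theorem 1.** *Let $\rho$ be a criterion.*

- *(a) If $\rho$ is exponential at every level, then every game satisfying Assumption 1 has a Markov mean-field equilibrium whose policy is optimal among all policies.*
- *(b) Otherwise, some game satisfying Assumption 1, with a compact state space and two actions, has no Markov mean-field equilibrium.*

## 4 Proof of Theorem 1

### 4.1 A Merging Inequality

Let $\nu$ be a finitely supported law of $(Y,\xi)\in\mathbb R\times\{0,1\}$, and let $Q$ be a finitely supported law on $\mathbb R$. Write $\nu\circ Q$ for the law of $Y+\xi Z$, where $Z\sim Q$ is independent of $(Y,\xi)$. For two laws of each kind, put $\nu_a=(1-a)\nu_0+a\nu_1$ and $Q_q=(1-q)Q_0+qQ_1$. The *merging inequality* is the requirement that, for all such laws,
$$
\min_{q\in[0,1]}\rho(\nu_{1/2}\circ Q_q)\le\max\{\rho(\nu_0\circ Q_0),\ \rho(\nu_1\circ Q_1)\}.\tag{1}
$$

**Proposition 1.** *Suppose that $\rho$ violates (1). Then there is a finite game with two actions, a kernel independent of $m$, and a cost Lipschitz in $m$, that has no Markov mean-field equilibrium. For some $\varepsilon>0$ and all large $N$, it has no symmetric $\varepsilon$-Markov-Nash equilibrium.*

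*Proof.* Take laws violating (1), and let $v$ be the right-hand side. By continuity, there are $\gamma>0$ and $\eta\in(0,\frac12)$ such that $\rho(\nu_a\circ Q_q)\ge v+\gamma$ for all $q$ whenever $|a-\frac12|\le\eta$. Choose $\kappa$ so that $\kappa\eta$ exceeds the diameter of the union of the supports of the four laws $\nu_i\circ Q_j$. Define the surcharges
$$
\theta_0(s)=\kappa(\tfrac12-s)^+,\qquad\theta_1(s)=\kappa(s-\tfrac12)^+.
$$
All agents start in one state, and the game proceeds as follows.

- At time 0, action $i$ leads to the state $(i,y,\xi)$, with $(y,\xi)\sim\nu_i$.
- At time 1, this state costs $\beta^{-1}(y+\theta_i(s))$, where $s$ is the population mass of the states $(1,\cdot,\cdot)$. If $\xi=0$, the agent is absorbed. If $\xi=1$, it moves to a single common state.
- At time 2, action $j$ in the common state leads to a state $z\sim Q_j$.
- At time 3, the state $z$ costs $\beta^{-3}z$, and the agent is absorbed.

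All other costs vanish. A Markov policy is described by the probabilities $(a,q)$ of action 1 at the two decisions. Against its own flow, its cost has law
$$
(1-a)S_{\theta_0(a)}(\nu_0\circ Q_q)+aS_{\theta_1(a)}(\nu_1\circ Q_q).
$$
This law has criterion at least $v+\gamma$. For $|a-\frac12|\le\eta$, this follows by removing the surcharges. For $a>\frac12+\eta$, the second component lies entirely above the first. Reducing its weight to $\frac12$ and then removing the surcharge shows that the law dominates $\nu_{1/2}\circ Q_q$. The case $a<\frac12-\eta$ is symmetric.

On the other hand, $\theta_i(a)=0$ for some $i$. Choosing $i$ at both decisions gives criterion at most $v$. Hence there is no equilibrium.

In the $N$-agent game, let all agents other than Agent 1 use $(a,q)$. Whatever Markov policy Agent 1 uses, $E|s-a|\le2/\sqrt N$. Its cost law is therefore within Wasserstein distance $2\kappa/\sqrt N$ of its mean-field counterpart. All these laws lie on one bounded interval, where $\rho$ is uniformly continuous. We may thus take $\varepsilon=\gamma/2$. ∎

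### 4.2 Supporting Exponents

In this subsection, $\rho$ satisfies (1). We say that $\lambda\in\mathbb R$ *supports* $\rho$ at $P$ if, for all $Q\in\mathcal P_c$,
$$
\rho(Q)\le\rho(P)\ \Longrightarrow\ K_\lambda(Q)\le K_\lambda(P).\tag{2}
$$
In that case,
$$
\rho(P)\le K_\lambda(P),\qquad\text{and}\qquad K_\lambda(P)\le K_\lambda(Q)\ \Longrightarrow\ \rho(P)\le\rho(Q).\tag{3}
$$
For the first claim, apply (2) to $\delta_{\rho(P)}$. For the second, if $\rho(Q)<\rho(P)$, apply (2) to $S_hQ$ with small $h>0$.

A *grid* is a set $G=\{x_0,\dots,x_n\}$ with $x_k=x_0+kh$, $h>0$ and $n\ge3$. If the support of $P$ is a grid $G$, define
$$
C(P)=\{Q\in\mathcal P(G):\rho(Q)\le\rho(P)\},
$$
$$
\mathcal N(P)=\{u:G\to\mathbb R:\ Q(u)\le P(u)\text{ for all }Q\in C(P)\}.
$$
Taking $\xi\equiv0$ in (1) shows that the closed set $C(P)$ is midpoint convex, and hence convex. Its interior and boundary are taken in the affine hull of $\mathcal P(G)$.

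**Lemma 1.** *Let $u\in\mathcal N(P)$ and $d_k=u(x_k)-u(x_{k-1})$. Then $d_k\ge0$. Moreover, either $d_1=\dots=d_{n-1}=0$, or there is $z\ge0$ with $d_{k+1}=zd_k$ for all $k<n$.*

*Proof.* Moving a little mass of $P$ from $x_k$ to $x_{k-1}$ gives $d_k\ge0$. It remains to show that $d^-=(d_1,\dots,d_{n-1})$ and $d^+=(d_2,\dots,d_n)$ are linearly dependent.

If they are not, choose $b$ with $b\cdot d^->0>b\cdot d^+$, and put
$$
D=\sum_{k=1}^{n-1}b_k(\delta_{x_k}-\delta_{x_{k-1}}).
$$
Then $D(u)>0>(S_hD)(u)$. After rescaling, $D=Q_1-Q_0$ for probability measures $Q_0,Q_1$ on $\{x_0,\dots,x_{n-1}\}$. For $0<\eta<\min_kP(\{x_k\})$, define
$$
\nu_i=\eta\,\delta_{(ih,1)}+(P-\eta S_{ih}Q_i)\otimes\delta_0,\qquad i=0,1.
$$
Then $\nu_i\circ Q_i=P$, whereas
$$
\nu_{1/2}\circ Q_q=P+\tfrac\eta2\big(qD-(1-q)S_hD\big).
$$
For every $q$, this law integrates $u$ to more than $P(u)$, so it lies outside $C(P)$. This contradicts (1). ∎

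**Lemma 2.** *If $\rho(P)>\min\operatorname{supp}P$, then some $\lambda\in\mathbb R$ supports $\rho$ at $P$.*

The proof refines the grid in Lemma 1 and is given in Appendix A.

Call $P$ *regular* if its support is a grid and $\rho(P)>\min\operatorname{supp}P$.

**Lemma 3.**

- *(a) A regular law $P$ has a unique supporting exponent $\lambda(P)$. Every element of $\mathcal N(P)$ has the form $b\,u_{\lambda(P)}+b'$ with $b\ge0$.*
- *(b) Let $P$ be regular, $Q\in\mathcal P(\operatorname{supp}P)$, and $K_{\lambda(P)}(Q)<K_{\lambda(P)}(P)$. Then $\rho<\rho(P)$ somewhere on the segment from $P$ to $Q$.*
- *(c) On the regular laws in $\mathcal P([-M,M])$, the function $\lambda(\cdot)$ is continuous and bounded above.*

*Proof.* (a) Let $\lambda$ support $\rho$ at $P$, put $z=e^{\lambda h}$, and let $u\in\mathcal N(P)$. Then $u+u_\lambda\in\mathcal N(P)$ as well. By Lemma 1, the increments of both functions satisfy the identity $d_kd_{k+2}=d_{k+1}^2$. Subtracting the two identities gives, for the increments of $u$,
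$$
d_{k+2}+z^2d_k=2zd_{k+1},\qquad 1\le k\le n-2.
$$
Multiplying by $d_k$ yields $(d_{k+1}-zd_k)^2=0$, and then also $d_{k+2}=zd_{k+1}$. This gives the stated form of $u$, and hence uniqueness.

(b) The set $C(P)$ has nonempty interior because $\rho(\delta_{x_0})<\rho(P)$. If the segment missed this interior, separation would give a nonconstant $u\in\mathcal N(P)$ with $Q(u)\ge P(u)$, contrary to (a). So the segment contains an interior point $R$. If $\rho(R)=\rho(P)$, then $R$ is regular and maximizes the integral of $u_{\lambda(R)}$ over $C(P)$. This is impossible at an interior point.

(c) Choose $\eta>0$ such that $Q=(1-\eta)\delta_{-M-1}+\eta\delta_{M+1}$ has $\rho(Q)\le-M$. By (2), $K_{\lambda(P)}(Q)\le M$, which bounds $\lambda(P)$ from above.

Now let $P_j\to P$, with all these laws regular. If $\lambda(P_j)\to-\infty$ along a subsequence, then (3) gives $\rho(P)\le K_\lambda(P)$ for every $\lambda$, contradicting regularity. So the exponents are bounded. Let $\lambda$ be a limit point. If $\rho(Q)\le\rho(P)$ and $h>0$, then $\rho(S_{-h}Q)\le\rho(P_j)$ for large $j$. Hence $K_\lambda(Q)-h\le K_\lambda(P)$. Thus $\lambda$ supports $\rho$ at $P$, and $\lambda=\lambda(P)$. ∎

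We will need to approximate arbitrary laws by regular ones. Fix an integer $M\ge1$, and let $G_n=2^{-n}\mathbb Z\cap[-M-1,M+1]$. Given $P\in\mathcal P([-M,M])$, split the mass at each point between its two neighbors in $G_n$, preserving the mean. Then mix the result with the uniform law on $G_n$, giving the latter weight $2^{-n}$. Call the outcome $\Theta_nP$.

The map $\Theta_n$ is continuous, and $\Theta_nP\to P$ in Wasserstein distance, uniformly in $P$. For large $n$, all the laws $\Theta_nP$ are therefore regular. By Lemma 3(c), the functions
$$
\ell_n(P)=\lambda(\Theta_nP)
$$
are continuous on $\mathcal P([-M,M])$ and have a common upper bound. Moreover, $\ell_n(P)\to\lambda(P)$ when $P$ is regular.

### 4.3 Reduction to Cash-additive Criteria

For any criterion $\rho$ and level $v$, put $r_v(P)=v+h$, where $h$ is the unique solution of $\rho(S_{-h}P)=v$. Then $r_v(P)\le y$ if and only if $\rho(S_{v-y}P)\le v$, and the same holds with both inequalities reversed. It follows that $r_v$ is a cash-additive criterion, and that $r_v-v$ and $\rho-v$ have the same sign. In particular, $\rho$ is exponential at level $v$ exactly when $r_v=K_\lambda$ for some $\lambda$.

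Inequality (1) says that every sublevel set containing both laws $\nu_i\circ Q_i$ contains some $\nu_{1/2}\circ Q_q$. This property of a set is preserved by translation. Hence **$\rho$ satisfies (1) if and only if every $r_v$ does.**

Now let $r$ be a cash-additive criterion satisfying (1). Apply Section 4.2 to $r$, and define
$$
g(\lambda)=\sup_{Q\in\mathcal P_c}\{K_\lambda(Q)-r(Q)\},\qquad f_P(\lambda)=K_\lambda(P)-g(\lambda),
$$
$$
I=\{\lambda(P):P\text{ regular}\}.
$$
The function $g$ is nonnegative and nondecreasing, and $f_P\le r(P)$. By cash additivity,
$$
\lambda\text{ supports }r\text{ at }P\iff f_P(\lambda)=r(P).\tag{4}
$$
In particular, $g$ is finite on $I$.

**Lemma 4.** *The set $I$ is a nonempty interval. If $I=\{\lambda\}$, then $r=K_\lambda$. For $\lambda_1<\lambda<\lambda_2$ in $I$ and every $P\in\mathcal P_c$,*
$$
f_P(\lambda)\ge\min\{f_P(\lambda_1),f_P(\lambda_2)\}.\tag{5}
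$$

*Proof.* Let $P_1,P_2$ be regular with exponents $\lambda_1<\lambda_2$, and let $\lambda\in(\lambda_1,\lambda_2)$. Consider any continuous path from $P_1$ to $P_2$ in some $\mathcal P([-M,M])$. For large $n$, the intermediate value theorem gives a point $R_n$ on the path with $\ell_n(R_n)=\lambda$. Hence $\lambda\in I$. Passing to a limit point of $\Theta_nR_n$ in (4) shows also that $\lambda$ supports $r$ somewhere on the path.

If $I=\{\lambda\}$, then $r=K_\lambda-g(\lambda)$ on regular laws, and hence everywhere by continuity. Evaluation at $\delta_0$ gives $g(\lambda)=0$.

To prove (5), put $O_i=\{Q:f_Q(\lambda_i)>f_Q(\lambda)\}$ for $i=1,2$. By (4) and Lemma 3(a), $P_i\in O_i$, and $\lambda$ supports $r$ at no point of $O_i$. The set $O_i$ is invariant under translations, and its intersection with $\{K_\lambda=0\}$ is convex. Any two of its points can therefore be joined inside it by a translation, a segment, and another translation. If $P\in O_1\cap O_2$, we obtain a path from $P_1$ through $P$ to $P_2$ on which $\lambda$ never supports $r$. This contradicts the first paragraph. ∎

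### 4.4 A Game without Equilibrium

In the next game, some agents reveal the supporting exponent through their actions. Other agents remember a past cost exactly when the revealed exponent differs from a prescribed value $\lambda_0$. If they remember, their choices force the exponent to equal $\lambda_0$. If they forget, their choices are incompatible with $\lambda_0$.

**Proposition 2.** *Suppose that $\rho$ satisfies (1) but is not exponential at some level $v$. Then some game satisfying Assumption 1, with a compact state space and two actions, has no Markov mean-field equilibrium.*

*Proof.* **Step 1: a reference law.** Apply Lemma 4 to $r=r_v$. The interval $I$ is nondegenerate, so the monotone function $g$ is differentiable at some interior point $\lambda_0\ne0$. If $\rho(Q)=v$ and $\lambda_0$ supports $\rho$ at $Q$, then it also supports $r$ there. In that case $f_Q$ is maximal at $\lambda_0$, and
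$$
\partial_\lambda K_\lambda(Q)\big|_{\lambda=\lambda_0}=g'(\lambda_0).\tag{6}
$$
Take a law $P$ that is regular for $r$ with exponent $\lambda_0$, and translate it so that $r(P)=v$. Then $\rho(P)=v$, and $P$ is regular for $\rho$ with the same exponent. From now on, regularity and exponents refer to $\rho$.

Let $\{x_0,\dots,x_n\}$ be the support of $P$, with step $h$. Write $[s]$ for the projection of $s$ onto $[0,1]$, and put
$$
T(s)=(1-[s])\delta_{x_0}+[s]\delta_{x_2},\qquad\sigma(\lambda)=\frac1{1+e^{\lambda h}},\qquad s_0=\sigma(\lambda_0).
$$
Successive increments of $u_\lambda$ on the grid have ratio $e^{\lambda h}$. Hence, for $i=0,1$ and all real $s$,
$$
\big(S_{ih}T(s)-S_{ih}\delta_{x_1}\big)(u_\lambda)\quad\text{has the sign of}\quad s-\sigma(\lambda).\tag{7}
$$
For $s\in[0,1]$, define $y_0(s)=s+|s-s_0|$, $y_1(s)=s-|s-s_0|$, and
$$
B(s)=P-\eta\big((1-s)\delta_{x_1}+sT(s)\big)-\eta\delta_{x_1}-\eta S_hT(y_1(s)).
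$$
Choose $\eta>0$ so small that $3\eta<\min_kP(\{x_k\})$, and that every law on the grid whose masses are within $3\eta$ of those of $P$ is regular. Then $B(s)$ is a positive measure of mass $1-3\eta$.

**Step 2: the game.** The state records the time until absorption. An agent *receives* a law $R$ at time $t$ if it moves to a state $(t+1,x)$ with $x\sim R$, pays $\beta^{-(t+1)}x$ there, and is then absorbed. Unspecified costs vanish.

Initially, an agent is a probe, of type 0, or of type 1, each with probability $\eta$. Otherwise it is passive.

- At time 0, a probe chooses an action in $\{0,1\}$, which its next state records. The other agents wait.
- At time 1, let $s=[\mu_1(\text{probes that chose }1)/\eta]$. A probe receives $\delta_{x_1}$ if it chose 0, and $T(s)$ if it chose 1. A passive agent receives $B(s)/(1-3\eta)$. An agent of type $i$ pays $\beta^{-1}ih$ and moves to the point $y_i(s)\in[-1,2]$. This new state carries no type label.
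- At time 2, an agent at $y$ chooses $j\in\{0,1\}$ and moves to $(y,j)$.
- At time 3, let $\bar q=\mu_3([-1,2]\times\{1\})/(2\eta)$. An agent at $(y,0)$ receives $\delta_{x_1}$, and an agent at $(y,1)$ receives $T(y+\bar q-\frac12)$.

The state space is the disjoint union of a finite set and three compact intervals. The cost is continuous and the kernel is weakly continuous, so Assumption 1 holds.

Against a given flow, a Markov policy is described by the probabilities $(a,q_0,q_1)$ of action 1 at the probe state, at $y_0(s)$, and at $y_1(s)$. These are unrestricted if $s\ne s_0$. If $s=s_0$, the two points coincide and $q_0=q_1$. The cost has law
$$
\begin{aligned}
L={}&B(s)+\eta\big((1-a)\delta_{x_1}+aT(s)\big)\\
&+\eta\sum_{i=0}^1S_{ih}\Big((1-q_i)\delta_{x_1}+q_iT\big(y_i(s)+\bar q-\tfrac12\big)\Big).
\end{aligned}\tag{8}
$$
The attainable laws are thus regular and form a convex set.

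**Step 3: nonexistence.** Suppose that $(a,q_0,q_1)$ is an equilibrium, so that $s=a$ and $\bar q=(q_0+q_1)/2$. Let $\lambda=\lambda(L)$. By Lemma 3(b), the policy minimizes the integral of $u_\lambda$ over the attainable laws.

By (7), $s>\sigma(\lambda)$ would force $a=0$, and $s<\sigma(\lambda)$ would force $a=1$. Since $a=s$ and $0<\sigma(\lambda)<1$, we conclude that $s=\sigma(\lambda)$.

Suppose first that $s\ne s_0$, so that $y_1(s)<\sigma(\lambda)<y_0(s)$. By (7), $\bar q\ge\frac12$ forces $q_0=0$, and $\bar q\le\frac12$ forces $q_1=1$. Hence $\bar q=\frac12$, $q_0=0$ and $q_1=1$. Now (8) gives $L=P$. Then $\lambda=\lambda_0$ and $s=s_0$, a contradiction.

Therefore $s=s_0$, $\lambda=\lambda_0$, and $q_0=q_1=\bar q$. By (7), $\bar q>\frac12$ forces $\bar q=0$, and $\bar q<\frac12$ forces $\bar q=1$. So $\bar q=\frac12$, and (8) becomes
$$
L=P+\tfrac\eta2(D-S_hD),\qquad D=T(s_0)-\delta_{x_1}.
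$$
For every real $\zeta$, this gives
$$
\int e^{\zeta x}\,(L-P)(dx)=-\frac{\eta s_0}{2}\,e^{\zeta x_0}\,(e^{\zeta h}-1)^2\,(e^{\zeta h}-e^{\lambda_0h}).
$$
Since $\lambda_0\neq0$, the right-hand side has a simple zero at $\lambda_0$. Thus $K_\zeta(L)$ and $K_\zeta(P)$ agree at $\zeta=\lambda_0$, but their derivatives there differ.

As $\lambda_0$ supports $\rho$ at both laws, (3) gives $\rho(L)=\rho(P)=v$. So (6) applies to both laws, and the derivatives are equal. This is a contradiction. ∎

Propositions 1 and 2 prove Theorem 1(b).

### 4.5 Proof of Existence of Mean-field Equilibrium

We use two standard results.

- If $m_n\to m$ weakly, the measurable functions $f_n$ are uniformly bounded, and $f_n(x_n)\to f(x)$ whenever $x_n\to x$, then $m_n(f_n)\to m(f)$ [19, Theorem 3.5]. This gives the continuity of the integrals below.
- A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values [20, Corollary 17.55].

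Fix a game satisfying Assumption 1 and a positive integer $M\ge\|c\|/(1-\beta)$. Let $\mathcal M$ be the compact convex set of flows that start at $\mu_0$ and satisfy $\mu_t(w)\le\alpha^t\mu_0(w)$ for all $t$. For $(\lambda,\boldsymbol\mu)\in\mathbb R\times\mathcal M$, consider the logarithmic form of the recursion in [1]:
$$
\begin{aligned}
V_t(x)&=\min_{a}F_t(x,a,\mu_t),\\
F_t(x,a,m)&=\beta^tc(x,a,m)+K_\lambda\big(V_{t+1}(Y)\big),\qquad Y\sim p(\cdot|x,a,m).
\end{aligned}\tag{9}
$$
The solutions with terminal condition $V_T=0$ are jointly continuous in all variables, including $(\lambda,\boldsymbol\mu)$. Since $K_\lambda$ is monotone and cash-additive, increasing $T$ by one changes them by at most $\beta^T\|c\|$. They therefore converge uniformly to a jointly continuous solution of (9) with $|V_t|\le\beta^tM$. Put
$$
\Delta_t(x,a)=F_t(x,a,\mu_t)-V_t(x)\ge0,\qquad W(\lambda,\boldsymbol\mu)=K_\lambda\big(V_0(x(0))\big).
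$$
Under any policy $\pi$, let $Z_t=\sum_{k<t}\beta^kc(x(k),a(k),\mu_k)+V_t(x(t))$. Conditioning on the history through $a(t)$ gives
$$
K_\lambda(Z_{t+1})=K_\lambda\big(Z_t+\Delta_t(x(t),a(t))\big).\tag{10}
$$
The variables $Z_t$ converge uniformly to the total cost. Hence
$$
0\le K_\lambda(L(\pi,\boldsymbol\mu))-W(\lambda,\boldsymbol\mu)\le\sum_{t\ge0}\operatorname{ess\,sup}\Delta_t(x(t),a(t)).\tag{11}
$$

*Proof of Theorem 1(a).* Write $r_v=K_{\lambda(v)}$. For a fixed non-Dirac law $P$, the map $v\mapsto r_v(P)$ is continuous, because $h\mapsto\rho(S_{-h}P)$ is continuous and strictly decreasing. Since $K_\lambda(P)$ is continuous and strictly increasing in $\lambda$, the function $v\mapsto\lambda(v)$ is continuous.

Let $\Xi$ be the compact convex set of sequences $\boldsymbol\omega=(\omega_t)$ in $\mathcal P(\mathsf X\times\mathsf A)$ whose state marginals form a flow $\boldsymbol\mu\in\mathcal M$. To $(v,\boldsymbol\omega)\in[-M,M]\times\Xi$, assign all pairs $(v',\boldsymbol\omega')$ such that

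- $v'=W(\lambda(v),\boldsymbol\mu)$;
- $\omega'_0$ has state marginal $\mu_0$, and $\omega'_{t+1}$ has state marginal $\int p(\cdot|x,a,\mu_t)\,\omega_t(dx,da)$;
- $\omega'_t(\Delta_t)=0$ for all $t$, with $\Delta_t$ computed from $(\lambda(v),\boldsymbol\mu)$.

These pairs lie in $[-M,M]\times\Xi$ by Assumption 1(b). They form a convex set, which is nonempty because the minimum in (9) has a measurable selector. The graph is closed by joint continuity.

Take a fixed point, and disintegrate $\omega_t(dx,da)=\mu_t(dx)\pi_t(da|x)$. Then $\boldsymbol\mu=\Lambda(\pi)$. By (11), for every policy $\pi'$,
$$
K_{\lambda(v)}(L(\pi,\boldsymbol\mu))=v\le K_{\lambda(v)}(L(\pi',\boldsymbol\mu)).
$$
Since $K_{\lambda(v)}-v$ and $\rho-v$ have the same sign, the same relations hold for $\rho$. ∎

## 5 Existence of Approximate Markov-Nash Equilibria

A *penalty* is a convex, nondecreasing, lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ that vanishes at $0$ and is not identically zero. With $H(Q|P)=\int\log(dQ/dP)\,dQ$, which is $+\infty$ unless $Q\ll P$, define
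$$
R_\varphi(P)=\inf_{Q:\,H(Q|P)<\infty}\big\{K_0(Q)+\varphi(H(Q|P))\big\}.
$$
The Gibbs variational formula states that
$$
K_{-1/\tau}(P)=\min_Q\{K_0(Q)+\tau H(Q|P)\},\qquad\tau>0.\tag{12}
$$
Linear penalties therefore give the risk-seeking exponential criteria. We call $\rho$ *optimistic at level $v$* if $\{\rho\le v\}=\{R_\varphi\le v\}$ for some penalty $\varphi$.

**Theorem 2.** *For a criterion $\rho$, the following are equivalent.*

- *(a) At each level, $\rho$ is exponential or optimistic.*
- *(b) For every game satisfying Assumption 1 and every $\varepsilon>0$, there is a weakly continuous Markov policy $\pi$ such that $(\pi,\dots,\pi)$ is an $\varepsilon$-Nash equilibrium for all large $N$.*
- *(c) Every finite game has a Markov mean-field equilibrium.*

*If (a) fails, there are $\varepsilon>0$ and a finite game with two actions, uncoupled dynamics and Lipschitz cost that, for all large $N$, has no symmetric $\varepsilon$-Markov-Nash equilibrium.*

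**Remark 1.** The class in Theorem 2 is strictly larger than that in Theorem 1. Let $\varphi=0$ on $[0,1]$ and $\varphi=\infty$ elsewhere, which gives the optimistic counterpart of entropic value-at-risk. Then $R_\varphi(\frac12\delta_0+\frac12\delta_1)=0$, so $R_\varphi$ is not any $K_\lambda$. For this criterion, every finite game has a Markov mean-field equilibrium, but some game with a compact state space has none.

**Remark 2.** Statement (b) allows deviations with full information, and it does not require the additional continuity conditions in Assumption 2 of [1]. Its policy depends on $\varepsilon$ and need not be an exact mean-field equilibrium.

### Proof of Theorem 2

We first identify all solutions of the merging inequality.

**Lemma 5.** *Every $K_\lambda$ and every $R_\varphi$ is a cash-additive criterion satisfying (1).*

The proof is given in Appendix B.

**Proposition 3.** *A criterion satisfies (1) if and only if it is exponential or optimistic at each level.*

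*Proof.* By Section 4.3 and Lemma 5, it suffices to show that a cash-additive criterion $r$ satisfying (1) is some $K_\lambda$ or some $R_\varphi$. By Lemma 4, we may assume that $I$ is a nondegenerate interval.

**Step 1: $I\subset(-\infty,0]$.** Otherwise, take $0<\lambda_1<\lambda<\lambda_2$ in $I$ and a regular law $P_1$ with exponent $\lambda_1$. Then $f_{P_1}(\lambda_1)>f_{P_1}(\lambda)$. Let
$$
P=(1-\eta)P_1+\eta\delta_y,\qquad\eta=e^{-y(\lambda+\lambda_2)/2}.
$$
As $y\to\infty$, the values $f_P(\lambda_1)$ and $f_P(\lambda)$ converge to those for $P_1$, while $f_P(\lambda_2)\to\infty$. This contradicts (5).

**Step 2: convexity.** Put $J=\{\tau>0:-1/\tau\in I\}$ and $\psi(\tau)=g(-1/\tau)$. Then $\psi$ is finite, nonnegative and nondecreasing on the interval $J$. For $b\ge0$,
$$
\lim_{y\to\infty}K_{-1/\tau}\big(e^{-b}\delta_0+(1-e^{-b})\delta_y\big)=\tau b.
$$
So (5) gives, for $\tau_1<\tau<\tau_2$ in $J$,
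$$
\tau b-\psi(\tau)\ge\min_{i=1,2}\{\tau_ib-\psi(\tau_i)\}.
$$
Choose $b=(\psi(\tau_2)-\psi(\tau_1))/(\tau_2-\tau_1)\ge0$. The two terms on the right are then equal, and the inequality says that $\psi$ lies below its chord. Hence $\psi$ is convex.

**Step 3: duality.** For regular $P$, we have $r(P)=\max_{\lambda\in I}f_P(\lambda)$. If $0\in I$, omitting it does not change the supremum, since $f_P(\lambda)\ge K_\lambda(P)-g(0)\to f_P(0)$ as $\lambda\uparrow0$. By (12),
$$
r(P)=\sup_{\tau\in J}\ \min_{Q\in\mathcal P(\operatorname{supp}P)}\{K_0(Q)+\tau H(Q|P)-\psi(\tau)\}.
$$
The expression is continuous and convex in $Q$ on a compact simplex, and concave in $\tau$. Under these conditions, Fan's minimax theorem [21] allows the two operations to be exchanged. Thus
$$
r(P)=\min_Q\{K_0(Q)+\varphi(H(Q|P))\},\qquad\varphi(b)=\sup_{\tau\in J}\{\tau b-\psi(\tau)\}.
$$
Here $\varphi(0)$ is finite, and $\varphi-\varphi(0)$ is a penalty. By Lemma 5, both sides are continuous on each $\mathcal P([-M,M])$, so the identity extends from regular laws to $\mathcal P_c$. Evaluation at $\delta_0$ gives $\varphi(0)=0$. ∎

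The next lemma converts near-optimality for a suitable exponential criterion into near-optimality for $\rho$.

**Lemma 6.** *Let $\rho$ satisfy (1), and fix $M$ and $\varepsilon>0$. There are $n$ and $\eta>0$ such that, for all $P,Q\in\mathcal P([-M,M])$ and $\lambda=\ell_n(P)$,*
$$
K_\lambda(P)\le K_\lambda(Q)+2\eta\ \Longrightarrow\ \rho(P)\le\rho(Q)+\varepsilon.
$$

*Proof.* Choose $\eta$ such that $\rho(S_{3\eta}Q)\le\rho(Q)+\varepsilon/2$ for all such $Q$. Let $\bar\lambda\ge0$ be a common upper bound for the $\ell_n$. For large $n$, uniformly in $P$ and $\lambda\le\bar\lambda$,
$$
\rho(P)\le\rho(\Theta_nP)+\varepsilon/2,\qquad K_\lambda(\Theta_nP)\le K_\lambda(P)+\eta.
$$
The first bound follows from uniform continuity, as does the second for $\lambda\in[-1,\bar\lambda]$. For $\lambda<-1$, Jensen's inequality gives
$$
\int e^{\lambda x}\,d\Theta_nP\ge(1-2^{-n})\int e^{\lambda x}\,dP,
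$$
so $K_\lambda(\Theta_nP)\le K_\lambda(P)-\log(1-2^{-n})$.

The hypothesis now yields $K_\lambda(\Theta_nP)\le K_\lambda(S_{3\eta}Q)$. Since $\lambda$ supports $\rho$ at $\Theta_nP$, (3) completes the proof. ∎

*Proof of Theorem 2.* If (a) fails, Propositions 1 and 3 give the last assertion and show that (b) and (c) fail. So assume (a), and hence (1). Fix a game and $\varepsilon>0$. Use the notation of Section 4.5, and take $n,\eta$ from Lemma 6.

**Step 1: the policy.** Let $\vartheta\in\mathcal P(\mathsf A)$ have full support. For each $(\lambda,\boldsymbol\mu)$, define
$$
\pi_t^{\lambda,\boldsymbol\mu}(da|x)\ \propto\ \big(2^{-t-1}\eta-\Delta_t(x,a)\big)^+\,\vartheta(da).
$$
The normalizing constant is positive, because $\Delta_t(x,\cdot)$ is continuous and has a zero. These kernels are jointly weakly continuous in $(\lambda,\boldsymbol\mu,x)$. The finite-dimensional laws of the controlled process, and hence $L(\pi^{\lambda,\boldsymbol\mu},\boldsymbol\mu)$, are therefore continuous in $(\lambda,\boldsymbol\mu)$.

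Let $\mathcal I$ be a compact interval containing the range of $\ell_n$. Map $(\lambda,\boldsymbol\mu)\in\mathcal I\times\mathcal M$ to the pair consisting of $\ell_n(L(\pi^{\lambda,\boldsymbol\mu},\boldsymbol\mu))$ and the flow of state laws of this process. This is a continuous self-map, so it has a fixed point $(\lambda,\boldsymbol\mu)$.

Write $\pi=\pi^{\lambda,\boldsymbol\mu}$, $P=L(\pi,\boldsymbol\mu)$ and $W=W(\lambda,\boldsymbol\mu)$. Then $\boldsymbol\mu=\Lambda(\pi)$ and $\lambda=\ell_n(P)$, and (11) gives $K_\lambda(P)\le W+\eta$. By Lemma 6, for all $Q\in\mathcal P([-M,M])$,
$$
K_\lambda(Q)\ge W-\eta\ \Longrightarrow\ \rho(Q)\ge\rho(P)-\varepsilon.\tag{13}
$$

**Step 2: proof of (c).** By (11), the implication (13) applies to $Q=L(\pi',\boldsymbol\mu)$ for every $\pi'$. In a finite game, the Markov policies form a compact set under coordinatewise convergence, and $\Lambda$ and $L$ are continuous. Any limit point of the policies above, as $\varepsilon\to0$, is therefore a Markov mean-field equilibrium.

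**Step 3: proof of (b).** Let Agents $2,\dots,N$ use $\pi$, and let Agent 1 use an arbitrary policy, which may depend on $N$. For $f\in C_b(\mathsf X)$, conditional independence gives
$$
E\big|e_{t+1}(f)-\Phi_t^\pi(e_t)(f)\big|\le\|f\|\big(N^{-1/2}+2N^{-1}\big).
$$
Since $\Phi_t^\pi$ is continuous, induction as in [1] shows that $e_t\to\mu_t$ in probability for every $t$.

We also have $E\,w(x_1(t))\le\alpha^t\mu_0(w)$, so the laws of $(x_1(t),a_1(t))$ are tight. By continuity of $F_t$,
$$
F_t(x_1(t),a_1(t),e_t)-F_t(x_1(t),a_1(t),\mu_t)\to0\quad\text{in probability}.
$$
Define $Z_t$ as in Section 4.5, using the actual costs of Agent 1. Then (10) holds with this bounded difference added to $\Delta_t$. Hence $K_\lambda(Z_{t+1})\ge K_\lambda(Z_t)-o(1)$ for each $t$.

Now $K_\lambda(Z_0)=W$, and $Z_T$ is within $2\beta^TM$ of the total cost. So the cost law $Q_N$ of Agent 1 satisfies $\liminf_NK_\lambda(Q_N)\ge W$. The sequence of deviations was arbitrary. By (13), for all large $N$, every deviation therefore has criterion at least $\rho(P)-\varepsilon$.

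Suppose finally that Agent 1 also uses $\pi$. Weak continuity of $p$ and $\pi$ shows, by induction on $T$, that $(x_1(t),a_1(t),e_t)_{t\le T}$ converges in law to its mean-field counterpart. Hence $Q_N\to P$, and $\rho(Q_N)\le\rho(P)+\varepsilon$ for large $N$. By symmetry, $(\pi,\dots,\pi)$ is then a $2\varepsilon$-Nash equilibrium. As $\varepsilon$ was arbitrary, (b) follows. ∎

Say that $\rho$ has *exact existence* if every game satisfying Assumption 1 has a Markov mean-field equilibrium. Say that it has *approximate existence* if Theorem 2(b) holds.

**Corollary 1.**

- *(a) A cash-additive criterion has exact existence if and only if it is some $K_\lambda$. It has approximate existence if and only if it is some $K_\lambda$ or some $R_\varphi$.*
- *(b) For a risk-averse cash-additive criterion, each property holds if and only if $\rho=K_\lambda$ with $\lambda\ge0$.*
- *(c) For $\rho(P)=U^{-1}(P(U))$, with $U:\mathbb R\to\mathbb R$ continuous and strictly increasing, each property holds if and only if $U$ is a positive affine transform of some $u_\lambda$.*

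*Proof.* A cash-additive criterion is determined by one sublevel set, which gives (a). Part (b) follows from (a) and the inequality $R_\varphi\le K_0$.

In (c), sufficiency follows from (a). Conversely, either property implies (1) by Proposition 1. Every law $P$ whose support is a grid is regular, and the restriction of $U$ belongs to $\mathcal N(P)$. By Lemma 3(a), $U$ agrees on each grid with a positive affine transform of some $u_\lambda$. Three equally spaced points determine $\lambda$ and the transform, so these are the same on nested grids. Continuity of $U$ finishes the proof. ∎

In particular, the lower bound in Theorem 2 applies to conditional and entropic value-at-risk at every confidence level in $(0,1)$. These criteria are risk-averse, cash-additive, positively homogeneous and different from the mean, whereas $K_\lambda$ is positively homogeneous only for $\lambda=0$.

## 6 Conclusion

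Among continuous, monotone certainty equivalents of the total discounted cost, we have found the exact range of the two existence results of [1]. Exact Markov equilibria in all weakly continuous models require exponential sublevel sets. Symmetric approximate equilibria, and exact equilibria in finite games, allow one further family, given by optimistic evaluation with a convex entropy penalty.

Several questions remain. Our lower bound does not address profiles that assign different policies to different agents. Our classification ranges over all bounded cost functions, and a common bound on the costs may admit more criteria. Discontinuous criteria, such as quantiles, are not covered.

## Appendix

### A Proof of Lemma 2

Put $v=\rho(P)$, and fix an integer $M$ with $\operatorname{supp}P\subset[-M+2,M-2]$. Choose a dyadic number $x$ with $\min\operatorname{supp}P<x<v$. Choose $\eta>0$ such that $P^*=(1-\eta)\delta_{-M}+\eta\delta_M$ has $\rho(P^*)<v$.

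For each $j\ge1$, take a grid $G^j=2^{-n_j}\mathbb Z\cap[-M,M]$ containing $x$, with $n_j\ge j$. Approximate $S_{-1/j}P$ and $S_{1/j}P$ within Wasserstein distance $1/j$ by laws with full support on $G^j$. Taking the grid fine enough, we can make the criteria of these two laws respectively smaller and larger than $v$.

Let $P_j$ be the last point with $\rho\le v$ on the segment from the first law to the second. Then $\rho(P_j)=v$, $P_j\to P$, and $P_j$ is a boundary point of the convex set $C(P_j)$. So $\mathcal N(P_j)$ contains a nonconstant function $u$. Note that $\delta_x,P^*\in C(P_j)$.

We exclude the two degenerate cases of Lemma 1. If only the last increment of $u$ is positive, testing with $P^*$ gives $P_j(\{M\})\ge\eta$, which fails for large $j$. If only the first is positive, testing with $\delta_x$ gives $P_j(\{-M\})=0$, which is false. Hence, for large $j$, there is a real $\lambda_j$ such that
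$$
K_{\lambda_j}(Q)\le K_{\lambda_j}(P_j)\qquad\text{for all }Q\in C(P_j).\tag{14}
$$

These exponents are bounded. If $\lambda_j\to-\infty$ along a subsequence, then (14) with $Q=\delta_x$ gives $x\le K_\lambda(P)$ for every $\lambda$, contrary to the choice of $x$. If $\lambda_j\to\infty$ along a subsequence, then (14) with $Q=P^*$ gives the contradiction
$$
\eta\le\int e^{\lambda_j(y-M)}P_j(dy)\le e^{-\lambda_j}+P_j([M-1,M])\to0.
$$

Let $\lambda$ be a limit point. If $Q\in\mathcal P([-M,M])$ and $\rho(Q)\le v$, then rounding $Q$ down to $G^j$ gives an element of $C(P_j)$. Passing to the limit in (14) yields $K_\lambda(Q)\le K_\lambda(P)$.

The set of $\lambda$ for which (2) holds for all $Q\in\mathcal P([-M,M])$ is therefore nonempty. It is closed, and the tests $\delta_x$ and $P^*$ show that it is bounded. These compact sets decrease as $M$ grows, so they have a common point. That point supports $\rho$ at $P$. ∎

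### B Proof of Lemma 5

Clearly $K_\lambda$ is a cash-additive criterion. Choose $j\in\{0,1\}$ minimizing $K_\lambda(Q_j)$. Then $K_\lambda(\nu_i\circ Q_j)\le K_\lambda(\nu_i\circ Q_i)$ for both $i$. Since the sublevel sets of $K_\lambda$ are convex, (1) holds with $q=j$.

For $R_\varphi$, let $F_P^{-1}$ be the quantile function of $P$. Then
$$
R_\varphi(P)=\inf_f\Big\{\int_0^1F_P^{-1}f+\varphi\Big(\int_0^1f\log f\Big)\Big\},
$$
where $f$ ranges over probability densities of finite entropy. One inequality follows by taking $f=(dQ/dP)\circ F_P^{-1}$. The other holds because a measurable map cannot increase relative entropy.

This formula gives monotonicity, cash additivity and the normalization. On $\mathcal P([-M,M])$, only densities with $\varphi(\int f\log f)\le2M$ matter. They are uniformly integrable, since $\varphi(b)\to\infty$ as $b\to\infty$. Weak convergence of laws gives bounded almost everywhere convergence of their quantile functions, so $R_\varphi$ is continuous.

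To verify (1), put $P_i=\nu_i\circ Q_i$, and let $P_i'\ll P_i$. Reweight the law $\nu_i\otimes Q_i$ of $(Y,\xi,Z)$ by the density $(dP_i'/dP_i)(Y+\xi Z)$. Under the new law, let $\nu_i'$ be the law of $(Y,\xi)$, let $b_i$ be the probability that $\xi=1$, and let $Q_i'$ be the law of $Z$ given $\xi=1$. If $b_i=0$, put $Q_i'=Q_i$. The chain rule and convexity of relative entropy give
$$
H(P_i'|P_i)\ge H(\nu_i'|\nu_i)+b_iH(Q_i'|Q_i).
$$
Take $q=b_1/(b_0+b_1)$, with any value of $q$ if $b_0=b_1=0$, and put $P'=\nu'_{1/2}\circ Q_q'$. Its mean is $\frac12(K_0(P_0')+K_0(P_1'))$. By the chain rule for $(Y,\xi,\xi Z)$ and joint convexity,
$$
\begin{aligned}
H(P'\,|\,\nu_{1/2}\circ Q_q)&\le H(\nu'_{1/2}|\nu_{1/2})+\frac{b_0+b_1}{2}\,H(Q_q'|Q_q)\\
&\le\frac12\sum_{i=0}^1H(P_i'|P_i).
\end{aligned}
$$
Since $\varphi$ is convex and nondecreasing,
$$
\min_qR_\varphi(\nu_{1/2}\circ Q_q)\le\frac12\sum_{i=0}^1\big\{K_0(P_i')+\varphi(H(P_i'|P_i))\big\}.
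$$
Taking the infimum over $P_0'$ and $P_1'$ proves (1). ∎
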